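\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\ID}{\mathrm{ID}}

\begin{document}

\title{Randomized MSF and Connectivity in $O(\log\log n)$ Rounds\\ of the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the broadcast congested clique, each of $n$ nodes knows its incident edges in an input graph and sends one message of $O(\log n)$ bits per round, which all nodes receive. The fastest published algorithms in this model take $O(\log n)$ rounds for minimum spanning forest (MSF) and $O(\log n/\log\log n)$ rounds for connected components. Jurdzi\'nski and Nowicki, who proved the second bound, asked whether either can be improved.

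We improve both exponentially by using randomization. Our algorithm computes the exact MSF of any graph with $O(\log n)$-bit weights in $O(\log\log n)$ rounds, with high probability. Its total edge capacity, and hence its running time with one-bit messages, is $O(\log n\log\log n)$. This is within a factor $O(\log\log n)$ of the known lower bound.

The algorithm maintains an orientation of the edges which may still belong to the MSF. Its main ingredient is a constant-round procedure that lowers the maximum out-degree from $D$ to $D^{1-\Omega(1)}$, after postponing a set of edges which form only small components.
\end{abstract}

\section{Introduction}

The congested clique is a model for studying the effect of limited bandwidth on distributed computation. Any two of its $n$ nodes can communicate directly, but a message has only $O(\log n)$ bits. In the \emph{unicast} variant a node may prepare a separate message for every recipient. In the \emph{broadcast} variant all recipients get the same message. These are the two ends of a hierarchy parametrized by the \emph{range}, the number of distinct messages that a node may send in a round \cite{BARR16}.

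Minimum spanning forest (MSF) and connected components are the basic test problems for this hierarchy. Jurdzi\'nski and Nowicki \cite{JN17} showed that range two is enough to compute the MSF in $O(\log\log n)$ rounds, the time of the unicast algorithm of Lotker et al.\ \cite{LPPP05}. For range one they obtained $O(\log n/\log\log n)$ rounds for connected components, while for MSF nothing better than the $O(\log n)$ rounds of Bor\r{u}vka's algorithm was available. They left open whether these two bounds can be improved. We show that a randomized algorithm achieves $O(\log\log n)$ rounds for both problems with range one.

\subsection{The model}

Computation proceeds in synchronous rounds. In a round, each node performs arbitrary local computation and broadcasts $O(\log n)$ bits. Nodes have private random bits. An event holds \emph{with high probability} (whp) if its probability is at least $1-n^{-\gamma}$, where the constant $\gamma$ can be chosen arbitrarily in advance. We first describe our algorithm with shared random bits, and remove them at the cost of $O(1)$ rounds.

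\paragraph{Graph problems.}
The input is a simple undirected graph $G(V,E,w)$ on the nodes of the network, with integer weights of $O(\log n)$ bits. A node starts with $n$, its ID from $[n]=\{1,\ldots,n\}$, and its incident edges, including their weights and the IDs of their endpoints. We break ties by IDs, so weights are distinct and the MSF is unique. Every node has to output the whole MSF. This also determines the connected components.

\paragraph{Complexity measures.}
The main measure is the number of rounds. Following \cite{JN17}, we also consider the \emph{total edge capacity}, obtained by adding up the maximum message lengths of all rounds.

\subsection{Related work}

In the unicast model, the $O(\log\log n)$ bound of \cite{LPPP05} was improved by randomized algorithms to $O(\log\log\log n)$ \cite{HPPSS15}, $O(\log^* n)$ \cite{GP16} and $O(1)$ \cite{JN18}. Nowicki \cite{Now21} then gave a deterministic constant-round algorithm. These algorithms rely on routing and aggregation, which use different messages on different links.

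In the broadcast model, fast algorithms are known for longer messages. With shared randomness, the sketches of Ahn, Guha and McGregor \cite{AGM12} give a spanning forest in one round with $O(\log^3 n)$ bits per node. This is optimal for one round \cite{NY19,Yu21}. Holm et al.\ \cite{HKTZZ19} gave a one-round algorithm with private randomness and $\widetilde O(\sqrt n)$ bits. Montealegre and Todinca \cite{MT16} gave a deterministic algorithm with $O(1/\varepsilon)$ rounds and $O(n^{\varepsilon}\log n)$ bits.

For $O(\log n)$-bit messages, we know of no published improvement, deterministic or randomized, on the bounds stated in \cite{JN17}; see also the accounts in \cite{PP19,RT26}. Total edge capacity $\Omega(\log n)$ is necessary \cite{JN17}. Pai and Pemmaraju \cite{PP19} proved that with one-bit messages, connected components require $\Omega(\log n)$ rounds even for constant-error randomized algorithms.

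We use several known ideas. Lemma~\ref{l:sampling} is a variant of the sampling lemma of Karger, Klein and Tarjan \cite{KKT95}. Recovering a sparse graph from power sums of IDs is due to Becker et al.\ \cite{BMNRST11}. Farach-Colton and Tsai \cite{FT16} obtained approximate degeneracy orderings by peeling a random subgraph. Deactivating nodes and handling their edges in a later \emph{playoff} comes from \cite{JN17}, although our reason for deactivation is different. We bound the length of a playoff by the shattering method \cite{Beck91,BEPS16}, and remove shared randomness by Newman's argument \cite{New91}.

\subsection{Our results}

We give a randomized broadcast algorithm which always outputs the MSF and stops after $O(\log\log n)$ rounds whp (Theorem~\ref{t:main}). It follows that $O(\log n\log\log n)$ rounds suffice whp with one-bit messages. The bound for connected components implied by \cite{JN17} is $O(\log^2 n/\log\log n)$. We also obtain algorithms for bipartiteness and edge connectivity (Corollary~\ref{c:apps}).

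Fast unicast algorithms grow fragments of the MSF and exploit the large total bandwidth of a large fragment. This is difficult with broadcast, because all edges leaving a fragment may be incident to one node, which cannot distribute them among the others. We therefore measure progress differently. We keep an orientation of the edges that are not yet announced or ruled out, and reduce its maximum out-degree $D$ by means of three constant-round procedures.
\begin{itemize}[noitemsep]
\item \textsc{Trim} (Section~\ref{s:trim}) bounds in-degrees in terms of out-degrees. Nodes announce random \emph{pairs} of outgoing edges. From such samples the network computes an ordering of nodes, which lets each node find a single edge whose announcement rules out many others.
\item \textsc{Thin} (Section~\ref{s:thin}) applies \textsc{Trim} to the edges entering a sparse random set of nodes. In a dense subgraph, this connects almost every node by light edges to one of the few sampled nodes \emph{of that subgraph}. One more random edge per node then rules out most edges of the subgraph.
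\item \textsc{Orient} (Section~\ref{s:orient}) turns the resulting sparsity into an orientation of out-degree $D^{1-\Omega(1)}$.
\end{itemize}
Starting from maximum degree $\Delta$, we reach degree polylogarithmic in $\Delta$ after $O(\log\log\Delta)$ repetitions. For small $\Delta$ the procedures may fail at some nodes, but the affected edges form small components, on which Bor\r{u}vka's algorithm is fast. After three such reductions, each node can announce all its remaining edges. The constants are large, and we do not try to optimize them.

\section{Graph terminology and tools}\label{s:tools}

A node \emph{announces} an edge by broadcasting its endpoints and weight. Let $K$ be the set of edges announced so far. Two nodes are \emph{$t$-connected} if they are joined by a path in $K$, possibly empty, whose edges all have weight at most $t$. An edge $uv\in E$ is \emph{dead} if $u$ and $v$ are $w(uv)$-connected, and \emph{live} otherwise. Announced edges are dead, dead edges stay dead, and every node knows which of its edges are live.

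We say that a subgraph or an orientation is \emph{locally known} if each node knows its restriction to the edges incident to that node.

\begin{fact}\label{f:dead}
If all edges are dead, then the MSF of $(V,K)$ is the MSF of $G$. If $P$ is a locally known subgraph whose components have at most $t$ nodes, then all edges of $P$ can be made dead in $O(1+\log t)$ rounds, without knowledge of $t$.
\end{fact}
\begin{proof}
A dead edge outside $K$ is the heaviest edge of a cycle, so it is not in the MSF of $G$. This gives the first claim. For the second, run Bor\r{u}vka's algorithm on $P$. In each round, every node announces its lightest edge of $P$ leaving its current fragment, and each fragment is merged along its lightest outgoing edge. After $O(1+\log t)$ rounds nobody has an edge to announce. Then $K$ contains the MSF of $P$, so all edges of $P$ are dead.
\end{proof}

We use the following Chernoff bounds for a sum $\xi$ of independent indicators with mean $\mu$:
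\begin{equation}\label{e:chernoff}
\Pr[\xi\ge t]\le 2^{-t}\quad(t\ge 6\mu),\qquad
\Pr[\xi\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}\quad(0<\delta<1).
\end{equation}
We also need two standard facts about graphs.

\begin{fact}[{\cite[Theorem 1.2.2]{AS}}]\label{f:dom}
A graph with $t$ nodes and minimum degree at least $d>1$ has a dominating set of size at most $t(1+\ln(d+1))/(d+1)$.
\end{fact}

\begin{fact}\label{f:count}
Let $T$ be a set of nodes in a graph of maximum degree at most $d$, where $d\ge2$. There are at most $(ed)^k$ sets $U\supseteq T$ of size $k$ such that every component of the subgraph induced by $U$ meets $T$.
\end{fact}
\begin{proof}
A breadth-first search of $U$ from $T$ examines $d$ adjacency-list positions at each of $k$ nodes. The set $U$ is determined by the $k-|T|$ examinations that discover a new node, and $\binom{dk}{k-|T|}\le(ed)^k$.
\end{proof}

\subsection{A sampling lemma}

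Let $Y$ be a finite set. A \emph{link} is a weighted pair of elements of $Y$; loops, parallel links and equal weights are allowed. Each link has one \emph{owner}, and each owner has at most $N$ links. Independently of the others, each owner \emph{selects} at most one of its links, every link with probability exactly $1/N$. A link is \emph{uncovered} if its ends are not joined by a path of selected links, each of weight at most its own.

\begin{lemma}\label{l:sampling}
For every positive integer $\lambda\ge|Y|$, the probability that more than $9N\lambda$ links are uncovered is at most $e^{-3\lambda}$.
\end{lemma}
\begin{proof}
Scan the links in order of nondecreasing weight, and maintain a forest on $Y$ which initially has no edges. \emph{Test} a link if its ends are in different trees and its owner has had no successful test. The test is successful if the link is selected, in which case we add it to the forest.

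There are at most $\lambda$ successful tests. An uncovered link has its ends in different trees when it is scanned. So it is either tested or one of the at most $N\lambda$ links whose owners have a successful test. Given the earlier outcomes, each test succeeds with probability at least $1/N$. Hence the probability of more than $8N\lambda$ tests is at most $\Pr[\mathrm{Bin}(8N\lambda,1/N)\le\lambda]$, which is at most $e^{-3\lambda}$ by \eqref{e:chernoff}.
\end{proof}

\subsection{Stages, deactivation and rare sets}\label{s:rare}

The algorithm consists of three \emph{stages}. Fix a stage, and condition on everything that precedes it. Let $G_0$ be the graph of edges which are live at its beginning. All nodes know an upper bound $\Delta\ge3$ on the degrees of $G_0$. \emph{All distances below are measured in $G_0$.} We set
\[
a=400,\qquad c=4a,\qquad \ell=\lceil C\ln^2\Delta\rceil ,
\]
where $C$ is a sufficiently large constant depending only on $\gamma$. Each procedure has an integer parameter $\rho\ge\ell$. In particular, both $\ell$ and $\rho$ may be assumed to exceed any absolute constant.

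At the beginning of a stage all nodes are \emph{active}. A procedure may \emph{deactivate} a node. Such a node broadcasts this fact and continues to follow the protocol. An edge is \emph{pending} if it is live and both its endpoints are active. The edges of $G_0$ with a deactivated endpoint are \emph{postponed}, and are handled at the end of the stage. The following definition lets us control them.

\begin{definition}
The \emph{clusters} of a set $W\subseteq V$ are the components of the graph on $W$ in which two nodes are adjacent if their distance is at most $9$. A random set $W$ is \emph{rare} if, for every fixed $U\subseteq V$,
\[
\Pr[\,U\text{ is a union of clusters of }W\,]\le e^{-\ell|U|}.
\]
\end{definition}

It suffices to prove this inequality conditionally on the execution up to a given point, and we always do so. Rare sets appear only in the analysis.

A set is \emph{scattered} if its nodes are at pairwise distance at least $3$. Such nodes are nonadjacent and have no common neighbors.

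\begin{fact}\label{f:scattered}
Let $B$ be a random set such that $\Pr[T\subseteq B]\le e^{-\ell|T|}$ for every fixed scattered set $T$. Then every node of $B$ is within distance $2$ of a rare set.
\end{fact}
\begin{proof}
Take a maximal scattered subset $W$ of $B$. Every union of clusters of $W$ is a scattered subset of $B$, so $W$ is rare. The distance bound follows from maximality.
\end{proof}

\begin{lemma}\label{l:shatter}
Suppose that every node deactivated in a stage is within distance $3$ of $W=W_1\cup\dots\cup W_h$, where $h\le30a\ln\Delta$ and the sets $W_j$ are rare, not necessarily independent. Then whp every component of the graph of postponed edges has at most $\Delta^5\ln n$ nodes. If $\Delta=n$, then whp no edge is postponed.
\end{lemma}
\begin{proof}
We may assume $h\ge1$. Suppose that a fixed set $U$ of size $t$ is a cluster of $W$. Then each $U\cap W_j$ is a union of clusters of $W_j$, and one of these sets has at least $t/h$ nodes. This has probability at most $h2^te^{-\ell t/h}$.

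Apply Fact~\ref{f:count} to the graph joining nodes at distance at most $9$. It shows that there are at most $n(e\Delta^{10})^t$ candidates for $U$. Since $\ell/h\ge(C/(30a))\ln\Delta$, for large $C$ the probability that $W$ has a cluster of size $t$ is at most
\[
nh\bigl(2e\Delta^{10}e^{-\ell/h}\bigr)^t\le n\Delta^{-(\gamma+3)t}.
\]
Summing over $t\ge\ln n$ shows that whp all clusters have at most $\ln n$ nodes. If $\Delta=n$, summing over $t\ge1$ shows that whp $W$ is empty. Both failure probabilities are at most $2n^{-\gamma-2}$.

Assign to each endpoint of a postponed edge a node of $W$ within distance $4$. Adjacent endpoints are assigned nodes at distance at most $9$. Thus each component of the postponed edges lies within distance $4$ of a single cluster. A ball of radius $4$ has at most $\Delta^5$ nodes, and the bound follows.
\end{proof}

Two of our procedures compute a sequence $V=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n$ by repeating a fixed removal rule. The rule removes nothing from $Y_n$, since the sequence decreases strictly until it stabilizes. The \emph{level} $\lev(x)$ of a node is the largest $i\le n$ with $x\in Y_i$.

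\section{Reduction of in-degrees}\label{s:trim}

The input of \textsc{Trim} is a locally known set $F$ of oriented pending edges, called \emph{arcs}. Its out-degrees are at most $A$ and its in-degrees are at most $\rho^c$. A further parameter is an integer $s$ with $1\le s\le A$. The procedure classifies each arc as \emph{kept} by its tail or \emph{passed} to its head. We want few pending kept arcs at each tail and at most
\[
\beta=A^3\rho^3/s^2
\]
pending passed arcs at each head.

Each node numbers its outgoing arcs by distinct indices from $[A]$. A \emph{wedge} of $u$ is an ordered pair $(y,z)$ of distinct out-neighbors of $u$. Its weight is $t=\max\{w(uy),w(uz)\}$. The wedge is \emph{open} if $y$ and $z$ are not $t$-connected immediately after step~\ref{tr:pair} of Algorithm~\ref{a:trim}. If a wedge is not open, announcing the lighter of its two arcs makes the heavier one dead. Let $o_u(Y)$ be the number of open wedges $(y,z)$ of $u$ with $y,z\in Y$.

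For a fixed set $Y$, Lemma~\ref{l:sampling} shows that only a limited number of nodes have many open wedges in $Y$. Any other node can make almost all its arcs into $Y$ dead with one announcement. A node can do this only once, so it has to know which set $Y$ to use. Steps~\ref{tr:probe}--\ref{tr:peel} compute a chain of sets from which all nodes choose.

\begin{algorithm}[ht]
\caption{\textsc{Trim}$(F,A,s)$}\label{a:trim}
\begin{algorithmic}[1]
\State\label{tr:pair} Each node picks a uniform pair of indices from $[A]^2$ and announces those of the indexed arcs that exist.
\State\label{tr:probe} Independently for each arc $(u,x)$, with probability $1/(A\rho)$, node $u$ draws a \emph{probe}: a uniform pair from $[A]^2$. A probe which indexes an open wedge $(y,z)$ of $u$ yields the \emph{triple} $(x;y,z)$.
\State Each node which drew at most $c$ probes broadcasts its triples.
\State\label{tr:peel} Let $Y_0=V$. Let $Y_{i+1}$ consist of those $x\in Y_i$ for which more than $4\ell$ broadcast triples $(x;y,z)$, counted with multiplicity, have $y,z\in Y_i$.
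\State Each $u$ broadcasts $\tau(u)$, the least $i\le n$ with $o_u(Y_i)<s^2$, or $n+1$ if there is none. An arc $(u,x)$ is \emph{passed} if $\lev(x)<\tau(u)$, and \emph{kept} otherwise.
\State\label{tr:kill} Each $u$ with at least $s$ kept arcs announces one of the $s$ lightest of them. It chooses an arc $(u,y)$ such that fewer than $s$ kept arcs $(u,z)$ give an open wedge $(y,z)$.
\State\label{tr:deact} Deactivate all nodes of $Y_n$ and all heads of more than $\beta$ passed arcs.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:trim}
\textsc{Trim} takes $O(1)$ rounds, and its classification of arcs is locally known. At its end:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item every node is the tail of at most $2(s-1)$ pending kept arcs;
\item every node is the head of at most $\beta$ pending passed arcs;
\item all nodes that it deactivated are within distance $2$ of the union of two rare sets.
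\end{enumerate}
\end{proposition}
\begin{proof}
Every node sends $O(\log n)$ bits. All nodes can compute the sets $Y_i$, and the values $\tau(u)$ then determine the classification.

Suppose that $u$ has at least $s$ kept arcs. Their heads lie in $Y_{\tau(u)}$, so they form fewer than $s^2$ open wedges. Hence the arc $(u,y)$ required in step~\ref{tr:kill} exists. After its announcement, a kept arc $(u,z)$ can be live only if it is lighter than $(u,y)$ or the wedge $(y,z)$ is open. There are at most $s-1$ arcs of each kind. This proves (a), and step~\ref{tr:deact} enforces (b).

Call a node \emph{overloaded} if it is outside $Y_n$ and is the head of more than $\beta$ passed arcs. For (c), we treat $Y_n$ and the overloaded nodes separately.

\medskip\noindent\textbf{The set $Y_n$ is rare.}
Fix a nonempty set $U$. Regard the wedges with both ends in $U$ as links, each owned by its middle node. The ends of a selected link of weight $t$ are $t$-connected after step~\ref{tr:pair}, so every open wedge is an uncovered link. By Lemma~\ref{l:sampling} with $N=A^2$ and $\lambda=\ell|U|$, we have
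\begin{equation}\label{e:wedges}
\sum_u o_u(U)\le 9A^2\ell|U|
\end{equation}
except with probability $e^{-3\ell|U|}$.

Condition on an outcome of step~\ref{tr:pair} satisfying \eqref{e:wedges}. The number of triples $(x;y,z)$ with $y,z\in U$, whether broadcast or not, is a sum of independent indicators. Its mean is at most
\[
\sum_u A\cdot\frac1{A\rho}\cdot\frac{o_u(U)}{A^2}\le\frac{9\ell|U|}{\rho}.
\]
By \eqref{e:chernoff}, it exceeds $4\ell|U|$ with probability at most $2^{-4\ell|U|}$.

Now suppose that $U$ is a union of clusters of $Y_n$. Each $x\in U$ has more than $4\ell$ triples $(x;y,z)$ with $y,z\in Y_n$. The nodes $y,z$ are within distance $2$ of $x$, so they belong to $U$. The probability of this event is therefore at most $e^{-3\ell|U|}+2^{-4\ell|U|}\le e^{-\ell|U|}$.

\medskip\noindent\textbf{Overloaded nodes.}
Condition on any outcome of step~\ref{tr:pair}, and fix a scattered set $T$. By Fact~\ref{f:scattered}, it suffices to show that all nodes of $T$ are overloaded with probability at most $e^{-\ell|T|}$. The sets $Y_i$ depend on the probes that we want to count. We remove this dependence by guessing when the nodes of $T$ leave.

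Let $B(x)$ be the ball of radius $2$ around $x$. A \emph{guess} assigns a number $g_x\in[\Delta^2+1]$ to each $x\in T$. It defines a modified sequence $V=Y_0'\supseteq Y_1'\supseteq\cdots$. Nodes outside $T$ are removed by the rule of step~\ref{tr:peel}. A node $x\in T$ is removed at the first step $i$ with $|Y'_i\cap B(x)|\le g_x$, and we write $Y'(x)$ for this set $Y_i'$. Let $\mathcal E_x$ be the event that
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $Y'(x)$ exists and more than $\beta$ in-neighbors $u$ of $x$ have $o_u(Y'(x))\ge s^2$, and
\item at most $4\ell$ broadcast triples $(x;y,z)$ have $y,z\in Y'(x)$.
\end{enumerate}

Suppose that all nodes of $T$ are overloaded, and take $g_x=|Y_{\lev(x)}\cap B(x)|$. For $i<\lev(x)$, node $x$ has strictly more triples in $Y_i$ than in $Y_{\lev(x)}$. These triples involve only nodes of $B(x)$, so $|Y_i\cap B(x)|>g_x$. By induction, $Y_i'=Y_i$ for all $i$. An arc $(u,x)$ is passed exactly when $o_u(Y_{\lev(x)})\ge s^2$, so all events $\mathcal E_x$ hold for this guess.

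Now fix any guess. Call a node \emph{busy} if it draws at least $c$ probes on arcs with heads outside $T$. Nodes are busy independently, each with probability at most $\binom Ac(A\rho)^{-c}\le\rho^{-c}$. Call $x\in T$ \emph{crowded} if at least $\beta/2$ of its in-neighbors are busy. The expected number of busy in-neighbors is at most $1$, and $\beta\ge\rho^3$. Thus $x$ is crowded with probability at most $2^{-\beta/2}\le e^{-3\ell}$. These events are independent for different $x\in T$, because $T$ is scattered.

Reveal the outcome of step~\ref{tr:probe} on every arc whose head is outside $T$, and then on every arc whose tail is busy. A node has at most one arc into $T$. So a node which is not busy draws at most $c$ probes in total, and broadcasts all its triples. The revealed outcomes therefore determine all broadcast triples with first entry outside $T$. Hence they determine the whole modified sequence, and whether (i) holds.

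Suppose that $x$ is not crowded and satisfies (i). Then more than $\beta/2$ of the in-neighbors counted in (i) are not busy, and their arcs to $x$ are unrevealed. Each of these arcs independently yields a triple counted in (ii) with probability at least $s^2/(A^3\rho)$. The expected number of such triples is at least $\rho^2/2$. By \eqref{e:chernoff}, (ii) has conditional probability at most $e^{-\rho^2/16}\le e^{-3\ell}$. Different nodes of $T$ use different arcs, so
\[
\Pr\Bigl[\,\bigcap_{x\in T}\mathcal E_x\Bigr]\le
\mathbb E\prod_{x\in T}\bigl(\mathbf 1[x\text{ is crowded}]+e^{-3\ell}\bigr)\le(2e^{-3\ell})^{|T|}.
\]
There are at most $(\Delta^2+1)^{|T|}\le e^{\ell|T|}$ guesses, and a union bound finishes the proof.
\end{proof}

We use two settings of $s$. For $s=1$, no kept arc remains pending, so all in-degrees drop to at most $A^3\rho^3$. For $s=A/\rho^2$, the pending kept arcs have much smaller out-degree than before, while the pending passed arcs have in-degree at most $A\rho^7$.

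\section{Reduction of out-degrees}

Throughout this section,
\[
M=\rho^{a+8},\qquad \alpha=\rho^{a-5}=M/\rho^{13},\qquad \theta=\rho^{28}.
\]
Note that $M=\rho^{16}\theta^{14}$. We are given a locally known graph $\Gamma$ of pending edges with maximum degree at most $M$. Our goal is to orient those of its edges that remain pending, with out-degree at most $\alpha\rho^3$.

\subsection{Elimination of dense subgraphs}\label{s:thin}

Such an orientation need not exist at first. Algorithm~\ref{a:thin} makes enough edges dead for it to exist outside a small exceptional set.

\begin{algorithm}[ht]
\caption{\textsc{Thin}$(\Gamma)$}\label{a:thin}
\begin{algorithmic}[1]
\State Each node joins a set $S$ independently with probability $q=\theta^3/M$ and broadcasts its decision.
\State\label{th:many} Deactivate every node with more than $6\theta^3$ $\Gamma$-neighbors in $S$.
\State\label{th:trim} Let $F$ consist of the pending edges of $\Gamma$ between $V\setminus S$ and $S$, oriented towards $S$. Run \textsc{Trim}$(F,6\theta^3,1)$.
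\State\label{th:nb} Deactivate every $\Gamma$-neighbor of a node deactivated in step~\ref{th:many} or~\ref{th:trim}.
\State\label{th:edge} Each node picks a uniform index from $[M]$ and announces its edge of $\Gamma$ with that index, if there is one.
\end{algorithmic}
\end{algorithm}

The call of \textsc{Trim} is valid by step~\ref{th:many} and because $M\le\rho^c$. After this call, every node of $S$ is the head of at most $(6\theta^3)^3\rho^3\le\theta^{10}$ pending arcs of $F$.

We first bound the number of edges that survive near one fixed set.

\begin{lemma}\label{l:local}
Fix a set $U$ of $k\ge1$ nodes, and let $X$ consist of $U$ and all its $\Gamma$-neighbors. With probability at least $1-e^{-\ell k}$, at most $6M^2k/\theta$ edges of $\Gamma[X]$ are pending at the end of \textsc{Thin}.
\end{lemma}
\begin{proof}
We have $|X|\le2Mk$. Put $m=M/\theta$. For each $u\in X$, mark its $m$ lightest edges in $\Gamma[X]$, or all of them if there are fewer. Let $L(u)$ be the set of their other endpoints. At most $2M^2k/\theta$ edges are marked. Both endpoints of an unmarked edge of $\Gamma[X]$ have $|L(\cdot)|=m$.

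\medskip\noindent\textbf{Properties of $S$.}
Call $u\in X$ \emph{unlucky} if $|L(u)|=m$ and $L(u)\cap S=\emptyset$. Suppose that at least $2Mk/\theta$ nodes are unlucky, and let $j=\lceil k/\theta\rceil$. We can choose $j$ unlucky nodes one by one so that each set $L(u)$ adds at least $m/2$ new elements to the union of the earlier ones. Indeed, after $i<j$ choices the union has at most $im$ elements, and each of them lies in at most $M$ sets $L(u)$. Hence at most $2iM<2Mk/\theta$ nodes $u$ have $m/2$ or more elements of $L(u)$ in the union.

The final union has at least $jm/2$ elements and misses $S$. Since $qm=\theta^2$, the probability of having at least $2Mk/\theta$ unlucky nodes is at most
\[
\binom{|X|}{j}e^{-qjm/2}\le\bigl(2eM\theta\,e^{-\theta^2/2}\bigr)^j\le e^{-\theta^2j/4}\le e^{-3\ell k}.
\]
Next, put $\lambda=12\theta^3k$. The mean of $|X\cap S|$ is at most $\lambda/6$, so $|X\cap S|>\lambda$ has probability at most $2^{-\lambda}\le e^{-3\ell k}$. Condition on an execution up to the end of step~\ref{th:nb} in which neither of these two events occurs.

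\medskip\noindent\textbf{Anchors.}
Call $u\in X$ \emph{anchored} if there is a node $\hat u\in L(u)\cap S$ such that the edge $u\hat u$ is dead at this point. Fix one such $\hat u$ for each anchored $u$.

Consider an active node $u\in X$ with $|L(u)|=m$ which is not anchored. If it is neither unlucky nor in $S$, it has a live edge to a node $x\in L(u)\cap S$. By step~\ref{th:nb}, both $u$ and $x$ were active at the end of step~\ref{th:trim}. Thus $(u,x)$ is an arc of $F$ which was pending at the end of \textsc{Trim}. At most $\lambda\theta^{10}$ such arcs enter $X\cap S$. The number of nodes under consideration is therefore at most
\[
2Mk/\theta+\lambda+\lambda\theta^{10}\le3Mk/\theta .
\]
They are incident to at most $3M^2k/\theta$ edges of $\Gamma$.

\medskip\noindent\textbf{Edges between anchored nodes.}
Every pending edge of $\Gamma[X]$ not counted so far is unmarked and has two anchored endpoints. For each unmarked edge $uv$ of $\Gamma[X]$ with anchored endpoints, create a link $\hat u\hat v$ of weight $w(uv)$ on the set $X\cap S$. Its owner is the one of $u,v$ with the smaller ID. The link is selected if its owner announces $uv$ in step~\ref{th:edge}.

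Since $uv$ is unmarked, it is heavier than both $u\hat u$ and $v\hat v$. So $u$ is $w(uv)$-connected to $\hat u$, and $v$ is $w(uv)$-connected to $\hat v$. It follows that the ends of a selected link of weight $t$ become $t$-connected. It then follows that $uv$ becomes dead unless its link is uncovered. By Lemma~\ref{l:sampling} with $N=M$, at most $9M\lambda\le M^2k/\theta$ links are uncovered, except with probability $e^{-3\lambda}\le e^{-3\ell k}$.

The three edge counts add up to $6M^2k/\theta$. The failure probabilities add up to at most $3e^{-3\ell k}\le e^{-\ell k}$.
\end{proof}

Let $\Gamma'$ be the graph of those edges of $\Gamma$ which are pending at the end of \textsc{Thin}. Let $Z$ be its \emph{$\alpha$-core}, that is, the largest set of nodes each of which has at least $\alpha$ $\Gamma'$-neighbors in the set. Lemma~\ref{l:local} applies to $Z$ because a graph of large minimum degree is contained in the neighborhood of a small set.

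\begin{proposition}\label{p:thin}
\textsc{Thin} takes $O(1)$ rounds. All nodes that it deactivates are within distance $3$ of the union of three rare sets. All nodes of $Z$ are within distance $1$ of a fourth rare set.
\end{proposition}
\begin{proof}
The bound on rounds is immediate. By \eqref{e:chernoff}, a node has more than $6\theta^3$ $\Gamma$-neighbors in $S$ with probability at most $2^{-6\theta^3}\le e^{-\ell}$. These events are independent on a scattered set, so Fact~\ref{f:scattered} applies to step~\ref{th:many}. Proposition~\ref{p:trim} gives two more rare sets for step~\ref{th:trim}, and step~\ref{th:nb} increases the distance by one.

By Fact~\ref{f:dom}, each component of $\Gamma'[Z]$ with $t$ nodes has a dominating set of size at most $\rho t/\alpha$. Choose one for each component, and let $W$ be their union. Nodes which dominate the two ends of an edge are at distance at most $3$. Hence the dominating set of a component lies in a single cluster of $W$.

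Suppose that a fixed set $U$ of $k\ge1$ nodes is a union of clusters of $W$. Then $U$ is the union of the dominating sets of some components. Together these components have at least $\alpha k/\rho$ nodes, all in the set $X$ of Lemma~\ref{l:local}. The number of their edges is at least
\[
\frac{\alpha^2k}{2\rho}=\frac{M^2k}{2\rho^{27}}>\frac{6M^2k}{\theta}.
\]
By Lemma~\ref{l:local}, this has probability at most $e^{-\ell k}$. Thus $W$ is rare.
\end{proof}

\subsection{Computing the orientation}\label{s:orient}

Outside $Z$, we could orient $\Gamma'$ by repeatedly removing nodes of degree below $\alpha$, but this might take too many rounds. Instead, all nodes simulate a similar process locally on a random subgraph $H$. Both endpoints of an edge must know whether it belongs to $H$. This is our only use of shared randomness.

\begin{algorithm}[ht]
\caption{\textsc{Orient}$(\Gamma')$}\label{a:orient}
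\begin{algorithmic}[1]
\State Using shared randomness, put each edge of $\Gamma'$ in $H$ independently with probability $p=1/(\alpha\rho)$.
\State Each $v$ broadcasts the sums $\sum_{u:\,uv\in H}\ID(u)^j$ for $j=0,1,\ldots,c$.
\State\label{or:peel} Let $Y_0=V$. Let $Y_{i+1}$ consist of the nodes of $Y_i$ with more than $c$ $H$-neighbors in $Y_i$.
\State Let $\Up(v)$ be the set of $\Gamma'$-neighbors of $v$ in $Y_{\lev(v)}$. Deactivate $v$ if $|\Up(v)|>\alpha\rho^3$.
\State Orient each edge of $\Gamma'$ towards the endpoint with the lexicographically larger pair $(\lev,\ID)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:orient}
\textsc{Orient} takes $O(1)$ rounds. It gives a locally known orientation of the pending edges of $\Gamma'$ with out-degree at most $\alpha\rho^3$. Every node that it deactivates is within distance $1$ of $Z$, or within distance $2$ of the union of two rare sets.
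\end{proposition}
\begin{proof}
Each node sends $O(\log n)$ bits. We check by induction that everybody can compute $Y_i$ and all edges of $H$ with an endpoint outside $Y_i$. Subtracting the contributions of these edges gives, for each $v\in Y_i$, the power sums of its $H$-neighbors in $Y_i$. The sum for $j=0$ is their number. If it is at most $c$, Newton's identities determine the monic polynomial whose roots are their IDs, and hence the neighbors themselves. This completes the induction. All out-neighbors of $v$ lie in $\Up(v)$, which gives the out-degree bound.

Condition on the execution before \textsc{Orient}, so that $\Gamma'$ and $Z$ are fixed. Among the nodes deactivated by \textsc{Orient}, let $B_1$ consist of those $v$ with at most $4\ell$ $H$-neighbors in $\Up(v)$. Let $B_2$ consist of the others which are neither in $Z$ nor $\Gamma'$-adjacent to $Z$. By Fact~\ref{f:scattered}, it suffices to show that a fixed nonempty scattered set $T$ is contained in $B_1$ with probability at most $e^{-\ell|T|}$, and likewise for $B_2$.

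\medskip\noindent\textbf{The set $B_1$.}
A \emph{guess} specifies, for each $v\in T$, an integer $g_v$ with $\alpha\rho^3<g_v\le\Delta$, and whether $v$ is to be removed. There are at most $(2\Delta)^{|T|}$ guesses. Fix one, and reveal the membership in $H$ of all edges not incident to $T$. Starting from $Y_0'=V$, do the following for $i=0,1,\ldots,n$.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item \emph{Test}, one at a time, the untested nodes $v\in T$ with at most $g_v$ $\Gamma'$-neighbors in $Y_i'$. The test reveals the edges from $v$ to $Y_i'$. It succeeds if there are exactly $g_v$ of them and at most $4\ell$ are in $H$.
\item Form $Y_{i+1}'$. A node of $T$ is removed if it was tested in this step and the guess says that it is to be removed. A node $u\in Y_i'\setminus T$ is removed if it has at most $c$ $H$-neighbors in $Y_i'$. Such a node has at most one $\Gamma'$-neighbor $v\in T$. We reveal the edge $uv$ only if it decides the matter, that is, if $v\in Y_i'$ and $u$ has exactly $c$ other $H$-neighbors in $Y_i'$.
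\end{itemize}
If an edge $uv$ revealed in the second item is not in $H$, then $u$ is removed in the same step. Therefore, just before $v$ is tested, each edge from $v$ to the current set is either unrevealed or known to be in $H$. Given everything revealed earlier, the test succeeds with probability at most
\[
\Pr[\mathrm{Bin}(\alpha\rho^3,p)\le4\ell]\le e^{-\rho^2/8}\le e^{-3\ell}.
\]
So all nodes of $T$ are tested successfully with probability at most $e^{-3\ell|T|}$.

Suppose that $T\subseteq B_1$. Consider the guess which sets $g_v=|\Up(v)|$ and removes $v$ exactly when $\lev(v)<n$. If $i<\lev(v)<n$, then $v$ has more $H$-neighbors in $Y_i$ than in $Y_{\lev(v)}$, and hence more than $g_v$ $\Gamma'$-neighbors in $Y_i$. By induction, $Y_i'=Y_i$ for all $i\le n$. Each $v\in T$ is tested when its set of remaining $\Gamma'$-neighbors first equals $\Up(v)$, and the test succeeds. Thus
\[
\Pr[T\subseteq B_1]\le(2\Delta e^{-3\ell})^{|T|}\le e^{-\ell|T|}.
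\]

\medskip\noindent\textbf{The set $B_2$.}
Since $4\ell\ge c$, every node of $B_2$ lies in $Y_n\setminus Z$ and has more than $4\ell$ $H$-neighbors there. Suppose that $T\subseteq B_2$. Let $U$ be the union of the components of $H[Y_n\setminus Z]$ which meet $T$, and let $k=|U|$. As $T$ is scattered, $k\ge4\ell|T|$. Let $E_U$ be the set of edges of $\Gamma'$ with one endpoint in $U$ and the other in $U\cup Z$. Every node of $U$ has more than $c$ $H$-neighbors in $U\cup Z$, so at least $ck/2$ edges of $E_U$ are in $H$.

Now fix any set $U\subseteq V\setminus Z$ of size $k$. By the maximality of $Z$, every nonempty $U'\subseteq U$ contains a node with fewer than $\alpha$ $\Gamma'$-neighbors in $U'\cup Z$. Removing such nodes one at a time shows that $|E_U|\le\alpha k$. The probability that $H$ contains at least $ck/2$ of these edges is at most
\[
\binom{\alpha k}{ck/2}p^{ck/2}\le\Bigl(\frac{2e}{c\rho}\Bigr)^{ck/2}\le\rho^{-2ak}.
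\]
By Fact~\ref{f:count} applied to $\Gamma'$, there are at most $(eM)^k$ candidates for $U$. Since $M=\rho^{a+8}$, we obtain
\[
\Pr[T\subseteq B_2]\le\sum_{k\ge4\ell|T|}\bigl(eM\rho^{-2a}\bigr)^k\le\sum_{k\ge4\ell|T|}e^{-k}\le e^{-\ell|T|}.\qedhere
\]
\end{proof}

\section{Randomized broadcast algorithm for minimum spanning forest}

A stage is a sequence of \emph{phases} with decreasing values of $\rho$, followed by a playoff. It maintains the following invariant.
\begin{quote}
$I(\rho)$: the pending edges have a locally known orientation of out-degree at most $\rho^a$, and every node is incident to at most $\rho^c$ of them.
\end{quote}

\begin{algorithm}[ht]
\caption{\textsc{BroadcastMSF}}\label{a:main}
\begin{algorithmic}[1]
\State $\Delta\gets n$
\For{stage $=1,2,3$}
  \State make all nodes active, and orient each live edge towards the larger ID
  \State $\ell\gets\lceil C\ln^2\Delta\rceil$, \ $\rho\gets\lceil\Delta^{1/a}\rceil$
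  \While{$\rho\ge\ell$}\Comment{one phase}
    \State\label{m:balance} \textsc{Trim}(all pending edges, $\rho^a$, $\rho^{a-2}$)
    \State $\Gamma\gets$ the pending edges which were passed in step~\ref{m:balance}
    \State \textsc{Thin}$(\Gamma)$
    \State\label{m:orient} \textsc{Orient}(the pending edges of $\Gamma$)\Comment{other edges retain their direction}
    \State\label{m:degree} \textsc{Trim}(all pending edges, $\rho^{a-1}$, $1$)
    \State $\rho\gets\lceil\rho^{1-1/a}\rceil$
  \EndWhile
  \State \textbf{Playoff:} make all postponed edges dead, using Fact~\ref{f:dead}
  \State $\Delta\gets\ell^c$
\EndFor
\State\label{m:last} each node announces all its live edges
\State output the MSF of $(V,K)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:phase}
Suppose that $I(\rho)$ holds at the beginning of a phase. Then the phase takes $O(1)$ rounds and establishes $I(\rho')$ for $\rho'=\lceil\rho^{1-1/a}\rceil$. All nodes deactivated in the phase are within distance $3$ of the union of ten rare sets.
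\end{lemma}
\begin{proof}
The invariant makes the call in step~\ref{m:balance} valid. By Proposition~\ref{p:trim}, the pending kept arcs then have out-degree at most $2\rho^{a-2}$. The pending passed arcs have in-degree at most $\rho^{3a+3}/\rho^{2a-4}=\rho^{a+7}$. Thus $\Gamma$ has maximum degree at most $\rho^a+\rho^{a+7}\le M$, as \textsc{Thin} requires.

By Proposition~\ref{p:orient}, after step~\ref{m:orient} the pending edges of $\Gamma$ have out-degree at most $\alpha\rho^3=\rho^{a-2}$. So all pending edges together have out-degree at most $3\rho^{a-2}\le\rho^{a-1}$. Their degrees are still at most $\rho^c$, and the call in step~\ref{m:degree} is valid. It leaves in-degrees at most $\rho^{3(a-1)+3}=\rho^{3a}$, and hence degrees at most $\rho^{3a+1}$. Now $I(\rho')$ follows from
\[
\rho^{a-1}\le(\rho')^a\qquad\text{and}\qquad\rho^{3a+1}\le\rho^{4a-4}\le(\rho')^c .
\]
Steps~\ref{m:balance} and~\ref{m:degree} contribute two rare sets each. Proposition~\ref{p:thin} contributes four, including the one near $Z$, and Proposition~\ref{p:orient} contributes two.
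\end{proof}

\begin{lemma}\label{l:stage}
Suppose that the live edges have maximum degree at most $\Delta$ at the beginning of a stage. Then they have maximum degree at most $\ell^c=O(\log^{2c}\Delta)$ at its end. The phases take $O(1+\log\log\Delta)$ rounds in total. Whp the playoff takes $O(\log\Delta+\log\log n)$ rounds, and only $O(1)$ rounds if $\Delta=n$.
\end{lemma}
\begin{proof}
The invariant holds initially because $\rho^a\ge\Delta$, and Lemma~\ref{l:phase} preserves it. The loop ends with $\rho<\ell$, so the pending edges then have degree at most $\ell^c$. Every other live edge is postponed and becomes dead in the playoff.

For $C\ge2^{2a}$, each phase satisfies $\rho'\le2\rho^{1-1/a}\le\rho^{1-1/(2a)}$. Since initially $\rho\le\Delta$, there are at most $2a\ln\ln\Delta+1\le3a\ln\Delta$ phases. They give at most $30a\ln\Delta$ rare sets. The bounds on the playoff follow from Lemma~\ref{l:shatter} and Fact~\ref{f:dead}.
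\end{proof}

The next fact is Newman's argument \cite{New91} in our setting. Its proof is in the Appendix.

\begin{fact}\label{f:newman}
Suppose that an algorithm for weighted graphs uses shared randomness from a finite probability space and is always correct. Suppose that, on every input, it exceeds $R$ rounds with probability at most $n^{-\gamma-1}$. Then there is an always correct algorithm with private randomness which, on every input, exceeds $R+O(1)$ rounds with probability at most $n^{-\gamma}$.
\end{fact}

\begin{theorem}\label{t:main}
There is a randomized algorithm in the broadcast congested clique with $O(\log n)$-bit messages which computes the minimum spanning forest, and hence the connected components, of any $n$-node graph with $O(\log n)$-bit weights. Its output is always correct, and it stops after $O(\log\log n)$ rounds with high probability.
\end{theorem}
\begin{proof}
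We may assume that $n$ is large. Consider Algorithm~\ref{a:main}. All edges are dead after step~\ref{m:last}, so the output is correct by Fact~\ref{f:dead}.

By Lemma~\ref{l:stage}, the three stages start with the degree bounds
\[
n,\qquad O(\log^{2c}n),\qquad O\bigl((\log\log n)^{2c}\bigr).
\]
Their phases take $O(\log\log n)$ rounds altogether. Whp the first playoff takes $O(1)$ rounds and each of the other two takes $O(\log\log n)$ rounds. After the third stage every node has $O((\log\log\log n)^{2c})=O(\log\log n)$ live edges, which bounds the length of step~\ref{m:last}.

By the proof of Lemma~\ref{l:shatter}, the probability that some playoff exceeds its bound is at most $6n^{-\gamma-2}\le n^{-\gamma-1}$. For a given $n$, the algorithm makes a bounded number of random choices, each from a finite set. Hence Fact~\ref{f:newman} removes the shared randomness.
\end{proof}

\noindent\textit{Remark.} With shared randomness, all local computation in Algorithm~\ref{a:main} takes polynomial time. Only Fact~\ref{f:newman} uses the unrestricted local computation allowed by the model.

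\medskip
Sending each message one bit at a time gives the following bound, to be compared with the $\Omega(\log n)$ lower bounds of \cite{JN17,PP19}.

\begin{corollary}
MSF and connected components can be computed whp by a randomized broadcast algorithm with total edge capacity $O(\log n\log\log n)$. They can also be computed whp in $O(\log n\log\log n)$ rounds with one-bit messages.
\end{corollary}

\begin{corollary}\label{c:apps}
In the broadcast congested clique, randomized algorithms decide bipartiteness in $O(\log\log n)$ rounds and $k$-edge-connectivity, for $1\le k\le n$, in $O(k\log\log n)$ rounds, whp.
\end{corollary}
\begin{proof}
For bipartiteness, all nodes compute the same proper $2$-coloring of a spanning forest. Each node then reports whether it has a monochromatic edge. For edge connectivity, compute $k$ maximal spanning forests in turn, each in the graph with the earlier forests deleted. Their union contains at least $\min\{k,t\}$ edges of every cut of size $t$. So it is $k$-edge-connected exactly when $G$ is.
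\end{proof}

\section{Conclusions}

Randomized algorithms can compute MSF and connected components in $O(\log\log n)$ rounds already at the lowest level of the range hierarchy. This answers, for randomized algorithms, both questions about broadcast round complexity posed in \cite{JN17}.

We have not proved a matching lower bound on the number of rounds. Our procedures also depend on sampling throughout, so they give no new deterministic bound. For total edge capacity, a factor $O(\log\log n)$ remains between the upper and lower bounds. Range two suffices for MSF with capacity $O(\log n)$ \cite{JN17}, and it would be interesting to know whether range one does.

\section{Appendix}

\subsection{Proof of Fact~\ref{f:newman}}

Treat all random choices of the algorithm as one shared string, and put $\varepsilon=n^{-\gamma-1}$. Call a string \emph{slow} for an input if it makes the algorithm exceed $R$ rounds. Draw a list of $L$ independent strings. By Hoeffding's inequality, for a fixed input, more than $2\varepsilon L$ of them are slow with probability at most $e^{-2\varepsilon^2L}$.

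There are $2^{O(n^2\log n)}$ inputs. So for some power of two $L=n^{O(1)}$, there is a list in which at most $2\varepsilon L$ strings are slow for each input. Every node finds the lexicographically first such list by local computation. The node with ID $1$ broadcasts a uniform index into the list, which takes $O(\log n)$ bits. All nodes then run the algorithm with the indexed string. The output is always correct, and the string is slow with probability at most $2\varepsilon\le n^{-\gamma}$.\qed

\end{document}
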